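\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,geometry,cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The number of support core sets in the globalized distributionally robust chance-constrained support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperplane of a support vector machine (SVM) is determined by a few sample points. In the globalized distributionally robust chance-constrained (GDRC) SVM of Li, Bao and Xing, each class is described by moment bounds and a family of core sets, and the classifier is computed from a semi-definite program (SDP) with two matrix inequalities per core set. This paper determines how many of the core sets are needed. In dimension $n$, the worst-case number per class is $n^2/2+O(n)$ if the solution is to be reproduced exactly. If the loss of margin caused by uncertainty is to be reproduced within a factor $1+\delta$, then $n/\delta^2+3n/\delta+O(n)$ core sets suffice and $(1-o(1))n/\delta^2$ can be necessary. The upper bound rests on a one-sided spectral sparsification theorem that preserves linear equations exactly and has the optimal leading constant. For the chance-constrained model itself, as opposed to the SDP, exponentially many core sets can be necessary.
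\end{abstract}

\section{Introduction}\label{sec:intro}
A basic property of the support vector machine (SVM) \cite{cv} is that most of the data can be discarded after training. For separable data in $\R^n$, the maximum-margin hyperplane is determined by $n+1$ points. If a relative error $\delta$ in the margin is allowed, the dimension drops out: $O(\varrho^2/\delta)$ points suffice, where $\varrho$ is the ratio of the diameter of the data to the margin \cite{gj}. Bounds of this kind underlie training methods such as the core vector machine \cite{cvm}.

Moment-based models describe a class by a set of distributions. Lanckriet et al.\ \cite{mpm} prescribed the mean and the covariance matrix, and Delage and Ye \cite{dy} studied confidence regions for these moments. To make such models less conservative, Li and Xing \cite{lx} brought in the expected distance to a core set, and Li, Bao and Xing \cite{multi} allowed several core sets. The latter authors then proposed the globalized distributionally robust chance-constrained (GDRC) SVM \cite{lbx}. Its classifier is computed from a semi-definite program (SDP) in which each core set contributes two matrix inequalities of order $n+1$.

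In \cite{lbx} the core sets are motivated by the role of support vectors. Their number is arbitrary in the model and is one per class in the experiments. This suggests a question that, to our knowledge, has not been asked: \emph{if many core sets are supplied, how many of them support the solution?} The moment bounds change the answer. A worst-case distribution cannot put much mass in any one direction, so it may have to spread over many core sets, and all of these then matter.

Several reductions are known in distributionally robust optimization. Huang et al.\ \cite{wcore} compressed the sample of a Wasserstein model, Aigner et al.\ \cite{scen} replaced clusters of scenarios by representatives, and Chen et al.\ \cite{cfs} constructed sparse worst-case distributions for optimal transport ambiguity sets. For two moments, the theorem of Richter \cite{richter} gives $O(n^2)$ atoms, and counting support constraints as in \cite{cc} gives the same order. We show that this order is correct for exact reduction and that approximate reduction needs far fewer core sets.

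The relevant tool is spectral sparsification. Batson, Spielman and Srivastava \cite{bss} reweighted $\lceil n/\delta^2\rceil$ terms of a rank-one decomposition of the identity so that the spectrum stays in $[(1-\delta)^2,(1+\delta)^2]$; see \cite{shs} for terms of higher rank. We need only the upper spectral bound, but we must also preserve about $2n$ linear equations exactly. Lau, Wang and Zhou \cite{lwz}, building on Reis and Rothvoss \cite{rr}, preserve $O(n)$ equations and both spectral bounds with $O(n/\delta^2)$ terms. Their theorem would give our upper bound up to an unspecified constant factor. We prove that the equations cost nothing in the leading term, and that this term cannot be improved.

Our contributions are the following.
\begin{itemize}
\item We determine the worst-case number of core sets per class that the SDP needs. It is $n^2/2+O(n)$ for exact reduction and of order $\min\{n^2,n/\delta^2\}$ for accuracy $\delta\le1$. When $n\to\infty$ and then $\delta\to0$, it is asymptotic to $n/\delta^2$.
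\item We show that a sum of positive semi-definite matrices bounded by $\bm I$ can be reweighted to have at most $\lceil n/\delta^2+3n/\delta\rceil+2l+2$ terms and to be bounded by $(1+\delta)^2\bm I$, while any $l$ linear functions of the weights keep their values. This also yields nearly worst-case distributions with $O(n/\delta^2)$ atoms.
\item We show that the chance-constrained model from which the SDP is derived admits no such reduction. It may need exponentially many core sets.
\end{itemize}

Section \ref{sec:model} recalls the model and states the main theorem. Section \ref{sec:upper} proves the upper bounds, Section \ref{sec:lower} constructs the worst-case instances, and Section \ref{sec:con} concludes.

\emph{Notations.} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\bm A\cdot\bm B=\tr(\bm A^\top\bm B)$. The unit vectors are $\bm e_i$, the identity matrix is $\bm I$, and $\mathbb S^n_+$ is the positive semi-definite cone. We put $a_+=\max\{a,0\}$. $\mathcal P(\R^n)$ is the set of Borel probability measures on $\R^n$, and $[\bm x]$ is the unit mass at $\bm x$. The support size of a vector is its number of nonzero entries.

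\section{GDRC SVM and its support core sets}\label{sec:model}
The classes $k=1,2$ have labels $y_1=1$ and $y_2=-1$. An instance consists of $C>0$, $\varepsilon\in(0,1)$ and, for each class, a mean $\bm\mu_k\in\R^n$, a matrix $\bm\Sigma_k\succ0$, parameters $\gamma_{k1}\ge0$ and $\gamma_{k2}>0$, and core sets $Y_{kj}$ with weights $\theta_{kj}>0$, $j=1,\dots,m_k$. Each $Y_{kj}$ is an affine image of an $l_{p_{kj}}$ ball. As in \cite[Theorem 3.1]{lbx}, we assume $\bm\mu_k\in Y_{kj}$. The function
\[
g_{kj}(\bm x)=\theta_{kj}\min_{\bm x'\in Y_{kj}}\|\bm x-\bm x'\|_{p_{kj}}
\]
is then convex and non-negative, and it vanishes at $\bm\mu_k$.

A \emph{selection} is a pair $J=(J_1,J_2)$ of nonempty sets $J_k\subseteq\{1,\dots,m_k\}$. It defines the ambiguity sets
\begin{equation}\label{eq:D}
\D_k(J_k)=\left\{F\in\mathcal P(\R^n)\ \middle|\
\begin{array}{l}
\|\bm\Sigma_k^{-1/2}(E_F[\bm x]-\bm\mu_k)\|^2\le\gamma_{k1}\\
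E_F[(\bm x-\bm\mu_k)(\bm x-\bm\mu_k)^\top]\preceq\gamma_{k2}\bm\Sigma_k\\
E_F[\min_{j\in J_k}g_{kj}(\bm x)]\le1
\end{array}\right\}.
\end{equation}
We write $\D_k$ when all core sets are selected. The chance-constrained model of \cite{lbx} is
\begin{equation}\label{eq:cc}
\begin{aligned}
\min\quad&\tfrac12\|\bm w\|^2+C(\xi_1+\xi_2)\\
s.t.\quad&\sup_{F\in\D_k(J_k)}\mathbb P_F\{y_k(\bm w^\top\bm x+b)\le1-\xi_k\}\le\varepsilon,\quad\xi_k\ge0,\quad k=1,2.
\end{aligned}
\end{equation}
The SDP solved there, \cite[(14)]{lbx}, is the matrix-inequality form of the system \cite[(12)]{lbx}. After the quadratic function is centered at $\bm\mu_k$, it reads
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad&\tfrac12\|\bm w\|^2+C(\xi_1+\xi_2)\\
s.t.\quad&t_k+\gamma_{k2}\bm\Lambda_k\cdot\bm\Sigma_k+\sqrt{\gamma_{k1}}\|\bm\Sigma_k^{1/2}\bm q_k\|+r_k\le\varepsilon\tau_k,\\
&h_{kj}(\bm x)\ge\big(\tau_k+1-\xi_k-y_k(\bm w^\top\bm x+b)\big)_+\quad\forall\bm x\in\R^n,\ j\in J_k,\\
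&\bm\Lambda_k\in\mathbb S^n_+,\quad r_k,\tau_k,\xi_k\ge0,\quad k=1,2,
\end{aligned}
\end{equation}
where
\[
h_{kj}(\bm x)=(\bm x-\bm\mu_k)^\top\bm\Lambda_k(\bm x-\bm\mu_k)+\bm q_k^\top(\bm x-\bm\mu_k)+t_k+r_kg_{kj}(\bm x).
\]
Dropping a core set deletes its two matrix inequalities from the SDP.

Models \eqref{eq:cc} and \eqref{eq:sdp} are stated to be equivalent in \cite{lbx}. The argument uses the convexity of $\min_jg_{kj}$, which holds for one core set but not in general. We do not use this equivalence. Our main theorem concerns \eqref{eq:sdp}, and Section \ref{sec:cc} treats \eqref{eq:cc} separately.

We first give \eqref{eq:sdp} a geometric form. A \emph{tail pair} of level $\varepsilon$ consists of $F\in\D_k(J_k)$ and a measure $\nu$ of mass $\varepsilon$ with $0\le\nu\le F$. Its \emph{tail mean} is $\varepsilon^{-1}\int\bm x\,d\nu$. The set $U_k(J_k,\varepsilon)$ of all tail means is convex and bounded, and it contains $\bm\mu_k$. The next proposition combines the usual duality for worst-case conditional value-at-risk (cf.\ \cite{zkr}) with the nearest-point view of SVM \cite{bb}.

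\begin{proposition}\label{prop:geo}
Given $\bm w$, $b$ and $\xi_k\ge0$, the constraints of class $k$ in \eqref{eq:sdp} can be satisfied if and only if
\begin{equation}\label{eq:rob}
y_k(\bm w^\top\bm z+b)\ge1-\xi_k\quad\forall\bm z\in U_k(J_k,\varepsilon).
\end{equation}
Let $\bar{\bm z}$ be the point of least norm in the closure of $U_1(J_1,\varepsilon)-U_2(J_2,\varepsilon)$, and let $d=\|\bar{\bm z}\|$. Then \eqref{eq:sdp} has optimal value $\min_{L\ge0}\{L^2/2+C(2-Ld)_+\}$. Its unique optimal $\bm w$ is $\min\{C,2/d^2\}\bar{\bm z}$, read as $\bm0$ if $d=0$.
\end{proposition}
\begin{proof}
Drop the index $k$. Put $f(\bm x)=1-\xi-y(\bm w^\top\bm x+b)$, $g=\min_{j\in J}g_j$ and $h=\min_{j\in J}h_j$. If the constraints hold, a tail pair with tail mean $\bm z$ satisfies
\[
\varepsilon\tau\ge E_F[h]\ge\int h\,d\nu\ge\varepsilon(\tau+f(\bm z)),
\]
which gives \eqref{eq:rob}.

Conversely, assume \eqref{eq:rob}. Let $\Phi(e,\bm u,\bm V,v)$ be the supremum of $\int f\,d\nu$ over $F\in\mathcal P(\R^n)$ and $0\le\nu\le F$ with
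\begin{gather*}
\nu(\R^n)=\varepsilon+e,\qquad\|\bm\Sigma^{-1/2}(E_F[\bm x]-\bm\mu-\bm u)\|^2\le\gamma_1,\\
E_F[(\bm x-\bm\mu)(\bm x-\bm\mu)^\top]\preceq\gamma_2\bm\Sigma+\bm V,\qquad E_F[g]\le1+v.
\end{gather*}
The function $\Phi$ is concave, never equals $+\infty$, and is non-positive at the origin. It is finite near the origin, as $F=[\bm\mu+\bm u]$ shows. Hence it has a supergradient $(-\tau,\bm q,\bm\Lambda,r)$ there. Monotonicity in $\bm V$ and $v$ gives $\bm\Lambda\succeq0$ and $r\ge0$.

Define $t$ by equality in the first constraint of \eqref{eq:sdp}, and let $\bm u_0$ maximize $\bm q^\top\bm u_0$ subject to $\|\bm\Sigma^{-1/2}\bm u_0\|^2\le\gamma_1$. For $\bm x\in\R^n$ and $\chi\in\{0,1\}$, the measures $F=[\bm x]$ and $\nu=\chi[\bm x]$ are feasible for
\[
e=\chi-\varepsilon,\quad\bm u=\bm x-\bm\mu-\bm u_0,\quad\bm V=(\bm x-\bm\mu)(\bm x-\bm\mu)^\top-\gamma_2\bm\Sigma,\quad v=g(\bm x)-1.
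\]
The supergradient inequality gives $\chi(f(\bm x)+\tau)\le h(\bm x)$, which is the second constraint. Also $\varepsilon\tau\ge t=h(\bm\mu)\ge0$.

Minimizing over $b,\xi_1,\xi_2$ under \eqref{eq:rob} leaves the strictly convex objective $\frac12\|\bm w\|^2+C(2-\inf_{\bm z\in U_1-U_2}\bm w^\top\bm z)_+$. The infimum is at most $\|\bm w\|d$, with equality when $\bm w$ is a non-negative multiple of $\bar{\bm z}$. Minimizing over $L=\|\bm w\|$ gives the remaining claims.
\end{proof}

We call this distance the \emph{margin} and denote it by $d(J,\varepsilon)$. The \emph{margin loss}
\[
\Delta(J)=\|\bm\mu_1-\bm\mu_2\|-d(J,\varepsilon)
\]
is the part of the distance between the means that is given up to uncertainty. Let $d^*$, $\Delta^*$ and $\bm w^*$ refer to the full selection. Then $0\le\Delta(J)\le\Delta^*$. The nearest points satisfy $\bar{\bm z}(J)^\top\bar{\bm z}^*\ge(d^*)^2$. Thus $\Delta(J)=\Delta^*$ implies that $J$ reproduces $\bm w^*$ and the optimal value. More generally, if $d^*>0$, the cosine of the angle between the two optimal normal vectors is at least $d^*/d(J,\varepsilon)$.

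For $\delta\ge0$, let $s^*(n,\delta)$ be the least integer $s$ such that every instance in $\R^n$ has a selection with
\[
|J_1|,|J_2|\le s\quad\text{and}\quad\Delta(J)\ge\Delta^*/(1+\delta).
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{itemize}
\item[(i)] $n(n-1)/2\le s^*(n,0)\le(n+2)(n+3)/2$.
\item[(ii)] For every $\delta>0$,
\[
s^*(n,\delta)\le\Big\lceil\frac n{\delta^2}+\frac{3n}\delta\Big\rceil+4n+8\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{s^*(n,\delta)}n\ge\frac1{\delta^2}.
\]
\item[(iii)] For $0<\delta\le1$, the ratio of $s^*(n,\delta)$ to $\min\{n^2,n/\delta^2\}$ lies between $10^{-4}$ and $13$.
\end{itemize}
\end{theorem}

The upper bounds in (i) and (ii) are Proposition \ref{prop:exact} and Theorem \ref{thm:app}, and they imply the upper bound in (iii). The lower bounds follow from Propositions \ref{prop:embed}--\ref{prop:gauss}.

\section{Exact and approximate selection of core sets}\label{sec:upper}
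\subsection{Exact selection}\label{sec:exact}
Richter's theorem \cite{richter} says that, given a finite positive measure and finitely many integrable functions, some finitely supported positive measure on the same space has the same integrals. Let $(F,\nu)$ be a tail pair of class $k$ for the full selection. Applying the theorem to $\nu$ and $F-\nu$, we may assume
\[
F=\sum_i\pi_i[\bm x_i],\qquad\nu=\sum_i\chi_i\pi_i[\bm x_i],\qquad\chi_i\in\{0,1\},
\]
without changing the tail mean. Points may repeat. Put
\begin{equation}\label{eq:cA}
\begin{aligned}
\bm c_i&=\pi_i\big(1,\ \chi_i,\ \bm x_i,\ \chi_i\bm x_i,\ \min\nolimits_jg_{kj}(\bm x_i)\big)\in\R^{2n+3},\\
\bm A_i&=\pi_i\gamma_{k2}^{-1}\bm\Sigma_k^{-1/2}(\bm x_i-\bm\mu_k)(\bm x_i-\bm\mu_k)^\top\bm\Sigma_k^{-1/2}.
\end{aligned}
\end{equation}
Then $\sum_i\bm A_i\preceq\bm I$.

Suppose that $\bm\alpha\ge0$ satisfies $\sum_i\alpha_i\bm c_i=\sum_i\bm c_i$. Define $F^{\bm\alpha}$ and $\nu^{\bm\alpha}$ by replacing $\pi_i$ with $\alpha_i\pi_i$. Form $J_k^{\bm\alpha}$ by choosing, for each $i$ with $\alpha_i>0$, one index $j$ that minimizes $g_{kj}(\bm x_i)$. Then $F^{\bm\alpha}$ is a probability measure that satisfies the first and third constraints of $\D_k(J^{\bm\alpha}_k)$, and $\nu^{\bm\alpha}$ has the same mass and mean as $\nu$. Only the second moment remains to be controlled.

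\begin{proposition}\label{prop:exact}
Every instance has a selection with $|J_1|,|J_2|\le(n+2)(n+3)/2$ and $\Delta(J)=\Delta^*$.
\end{proposition}
\begin{proof}
The pairs $(\bm c_i,\bm A_i)$ lie in a space of dimension $2n+3+n(n+1)/2=(n+2)(n+3)/2$. By Carath\'eodory's theorem for cones, some $\bm\alpha\ge0$ of at most this support size preserves their sum. Hence every tail mean is a tail mean for a subfamily of the required size. Apply this to a sequence of pairs $(\bm z_1,\bm z_2)$ of tail means with $\|\bm z_1-\bm z_2\|\to d^*$. There are finitely many selections, so one occurs infinitely often, and its margin is $d^*$.
\end{proof}

\subsection{Sparsification with exact linear equations}
\begin{theorem}\label{thm:sparse}
Let $\bm A_1,\dots,\bm A_M\in\mathbb S^n_+$ satisfy $\sum_i\bm A_i\preceq\bm I$, let $\bm c_1,\dots,\bm c_M\in\R^l$, and let $\delta>0$. Then there is $\bm\alpha\in\R^M_+$ of support size at most $\lceil n/\delta^2+3n/\delta\rceil+2l+2$ such that
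\[
\sum_i\alpha_i\bm c_i=\sum_i\bm c_i,\qquad\sum_i\alpha_i\bm A_i\preceq(1+\delta)^2\bm I.
\]
\end{theorem}

The proof uses the barrier function of \cite{bss}. As in \cite{lwz}, the weights move in a subspace on which the equations hold and the first-order change of the potential vanishes. The new point is the choice of the move. Each step deletes a whole term, in the spirit of greedy column removal \cite{ab}, and an orthogonal projection spreads the compensation over the other terms. The cost of such a step can be bounded without losing a constant factor.

\begin{proof}
Put $\kappa=n/\delta$ and, for $0\preceq\bm A\prec\bm I$,
\[
\psi(\bm A)=\tr(\bm I-\bm A)^{-1}-n=\tr\big(\bm A(\bm I-\bm A)^{-1}\big).
\]
Call $\bm A\succeq0$ \emph{admissible} if $\bm A\prec\bm I$ and $\psi(\bm A)\le\kappa$.

\medskip
\emph{Claim.} Consider any $N$ pairs $(\bm c_i,\bm A_i)\in\R^l\times\mathbb S^n_+$ whose sum $\bm A=\sum_i\bm A_i$ is admissible. Suppose $L=N-2l-2-2\kappa>0$, and put $\sigma=\kappa/L^2$. Then some $\bm\alpha\in\R^N_+$ with a zero entry preserves $\sum_i\bm c_i$ and makes $(1+\sigma)^{-1}\sum_i\alpha_i\bm A_i$ admissible.

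\medskip
If $\bm A=0$, this follows from Carath\'eodory's theorem, since $N>l$. Otherwise put
\begin{gather*}
\bm B_i=\frac{\bm A_i}{1+\sigma},\qquad\bm B=\sum_i\bm B_i,\qquad\bm R=(\bm I-\bm B)^{-1},\\
a_i=\tr(\bm R\bm B_i),\qquad b_i=\tr(\bm R^2\bm B_i),\qquad\beta=\sum_ib_i>0.
\end{gather*}
The function $u\mapsto\psi(u\bm B)$ is convex on $[0,1+\sigma]$ and has derivative $\beta$ at $u=1$. Therefore
\begin{equation}\label{eq:room}
\sum_ia_i=\psi(\bm B)\le\psi(\bm A)-\sigma\beta\le\kappa-\sigma\beta.
\end{equation}
In particular, there are positive numbers $\omega_i\ge\frac12(a_i/\kappa+b_i/\beta)$ with $\sum_i\omega_i=1$. They satisfy $a_i\le2\kappa\omega_i$ and $a_ib_i\le\kappa\beta\omega_i^2$. Let $\bm W_i=\bm R^{1/2}\bm B_i\bm R^{1/2}/\omega_i$. Since $\bm W_i^2\preceq(\tr\bm W_i)\bm W_i$,
\begin{equation}\label{eq:W}
\|\bm W_i\|_F\le\frac{a_i}{\omega_i}\le2\kappa,\qquad\tr(\bm R\bm W_i^2)\le\frac{a_ib_i}{\omega_i^2}\le\kappa\beta.
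\end{equation}

Let $\bm P$ be the orthogonal projector of $\R^N$ onto
\[
\Big\{\bm z\ \Big|\ \sum_i\frac{z_i}{\omega_i}\bm c_i=\bm0,\ \sum_i\frac{z_i}{\omega_i}b_i=0\Big\},
\]
so that $\tr\bm P\ge N-l-1$. Put $\bm G_j=\sum_iP_{ij}\bm W_i$. For any inner product on symmetric matrices, with $\bm\Gamma$ the Gram matrix of the $\bm W_i$,
\[
\sum_j\langle\bm G_j,\bm G_j\rangle=\tr(\bm P\bm\Gamma)\le\tr\bm\Gamma=\sum_i\langle\bm W_i,\bm W_i\rangle.
\]
We apply this to each of the two terms of the norm
\[
\mathcal N(\bm G)=\|\bm G\|_F+\sqrt{\tr(\bm R\bm G^2)/(\sigma\beta)}.
\]
With \eqref{eq:W} and the Cauchy--Schwarz inequality, it gives
\[
\sum_j\mathcal N(\bm G_j)\le N\big(2\kappa+\sqrt{\kappa/\sigma}\big)=N(N-2l-2)<(N-l-1)^2.
\]
On the other hand, $\sum_j\omega_j=1$ and $0\le P_{jj}\le1$ give
\[
\sum_j\frac{P_{jj}}{\omega_j}\ge\Big(\sum_j\sqrt{P_{jj}}\Big)^2\ge(\tr\bm P)^2\ge(N-l-1)^2.
\]
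Hence $\mathcal N(\bm G_j)<P_{jj}/\omega_j$ for some $j$, and in particular $P_{jj}>0$.

Put $v_i=-\omega_jP_{ij}/(\omega_iP_{jj})$. Then $v_j=-1$, $\sum_iv_i\bm c_i=\bm0$ and $\sum_iv_ib_i=0$. The matrix
\[
\bm E=\bm R^{1/2}\Big(\sum_iv_i\bm B_i\Big)\bm R^{1/2}
\]
equals $-\omega_j\bm G_j/P_{jj}$, so $\mathcal N(\bm E)<1$. Divide $\bm v$ and $\bm E$ by $\max_i(-v_i)\ge1$. The equations and the inequality remain true, and the weights $\alpha_i=1+v_i$ are now non-negative with at least one zero.

Let $\bm B'=\sum_i\alpha_i\bm B_i$. Since $\|\bm E\|_F<1$, we have $\bm I-\bm B'=\bm R^{-1/2}(\bm I-\bm E)\bm R^{-1/2}\succ0$. Moreover $\tr(\bm R\bm E)=\sum_iv_ib_i=0$, and $\mathcal N(\bm E)<1$ implies $\tr(\bm R\bm E^2)\le\sigma\beta(1-\|\bm E\|_F)^2$. Thus
\[
\psi(\bm B')-\psi(\bm B)=\tr(\bm R\bm E)+\tr\big(\bm R\bm E^2(\bm I-\bm E)^{-1}\big)\le\frac{\tr(\bm R\bm E^2)}{1-\|\bm E\|_F}\le\sigma\beta.
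\]
By \eqref{eq:room}, $\bm B'$ is admissible. This proves the claim.

\medskip
Let $s$ be the support size in the statement. We maintain weights $\bm\alpha$ that satisfy the equations and a number $u$ such that $u^{-1}\sum_i\alpha_i\bm A_i$ is admissible. We may start with $\alpha_i=1$ and $u=1+\delta$, because $\psi(\bm I/(1+\delta))=\kappa$. While the support size $N$ exceeds $s$, apply the claim to the pairs $(\alpha_i\bm c_i,\alpha_i\bm A_i/u)$ with $\alpha_i>0$. This lowers $N$ and multiplies $u$ by $1+\sigma$. The sum of all the values of $\sigma$ used is at most
\[
\sum_{N>s}\frac\kappa{(N-2l-2-2\kappa)^2}\le\frac\kappa{s-2l-2-2\kappa}\le\frac{n/\delta}{n/\delta^2+n/\delta}=\frac\delta{1+\delta}\le\ln(1+\delta).
\]
The final value of $u$ is therefore at most $(1+\delta)^2$.
\end{proof}

\subsection{Approximate selection}
The excess in the second moment can be removed by contracting the distribution towards $\bm\mu_k$, or by moving part of its mass to $\bm\mu_k$. This gives two guarantees.

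\begin{theorem}\label{thm:app}
Let $\delta>0$ and $s=\lceil n/\delta^2+3n/\delta\rceil+4n+8$. Every instance has a selection with $|J_1|,|J_2|\le s$ and
\begin{equation}\label{eq:two}
\Delta(J)\ge\frac{\Delta^*}{1+\delta},\qquad d\Big(J,\frac\varepsilon{(1+\delta)^2}\Big)\le d^*.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm z_k$ be a tail mean of class $k$ for the full selection. Apply Theorem \ref{thm:sparse} to \eqref{eq:cA} with $l=2n+3$. Then $|J^{\bm\alpha}_k|\le s$, and the second moment of $F^{\bm\alpha}$ about $\bm\mu_k$ is at most $(1+\delta)^2\gamma_{k2}\bm\Sigma_k$.

Push $F^{\bm\alpha}$ and $\nu^{\bm\alpha}$ forward by $\bm x\mapsto\bm\mu_k+(\bm x-\bm\mu_k)/(1+\delta)$. This restores the second-moment constraint and keeps the mean constraint. It increases no $g_{kj}$, since $g_{kj}$ is convex and minimal at $\bm\mu_k$. Hence $(\delta\bm\mu_k+\bm z_k)/(1+\delta)\in U_k(J^{\bm\alpha}_k,\varepsilon)$.

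Alternatively, let $\eta=(1+\delta)^{-2}$. Then $\eta F^{\bm\alpha}+(1-\eta)[\bm\mu_k]$ and $\eta\nu^{\bm\alpha}$ form a tail pair of level $\eta\varepsilon$. Hence $\bm z_k\in U_k(J^{\bm\alpha}_k,\eta\varepsilon)$.

Doing this for both classes gives a selection with
\[
d(J,\varepsilon)\le\frac{\delta\|\bm\mu_1-\bm\mu_2\|+\|\bm z_1-\bm z_2\|}{1+\delta},\qquad d(J,\eta\varepsilon)\le\|\bm z_1-\bm z_2\|.
\]
Let $\|\bm z_1-\bm z_2\|\to d^*$ and take a selection that occurs infinitely often.
\end{proof}

By the second inequality in \eqref{eq:two}, the optimal value of the full SDP lies between the values of the reduced SDP at the levels $\varepsilon$ and $\varepsilon/(1+\delta)^2$. The same argument applies to the probability of a fixed event, such as misclassification by a given hyperplane.

\begin{proposition}\label{prop:event}
Let $\delta$ and $s$ be as in Theorem \ref{thm:app}. For every $F\in\D_k$ and every Borel set $S$, there are $J_k$ with $|J_k|\le s$ and $F'\in\D_k(J_k)$ with at most $s+1$ atoms such that $F'(S)\ge F(S)/(1+\delta)^2$.
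\end{proposition}
\begin{proof}
In Section \ref{sec:exact}, let $\nu$ be the restriction of $F$ to $S$. Apply Richter's theorem to $\nu$ on the space $S$, so that its atoms lie in $S$. Then take $F'=\eta F^{\bm\alpha}+(1-\eta)[\bm\mu_k]$ as above.
\end{proof}

\section{Worst-case instances}\label{sec:lower}
In this section $n'=n-1$ and $\bm x=(\bm x',x_n)$ with $\bm x'\in\R^{n'}$. All distances are Euclidean, all $\theta_{kj}$ equal one number $\theta$, and all core sets are segments, that is, images of a ball under affine maps of rank one.

\subsection{Construction from a family of vectors}
Let $\mathcal A=(\bm a_1,\dots,\bm a_M)$ be a family of nonzero vectors in $\R^{n'}$. Call it \emph{normalized} if $M^{-1}\sum_i\bm a_i\bm a_i^\top\preceq\bm I$. For such a family and $\delta\ge0$, let $s(\mathcal A,\delta)$ be the least support size of a probability vector $\bm\pi$ with $\sum_i\pi_i\bm a_i\bm a_i^\top\preceq(1+\delta)^2\bm I$.

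\begin{proposition}\label{prop:embed}
Let $\mathcal A$ be normalized and $\delta\ge0$. For any values of $\varepsilon,\gamma_{k1},\gamma_{k2}$, there is an instance in which every selection with $|J_1|,|J_2|<s(\mathcal A,\delta)$ violates both inequalities in \eqref{eq:two}. In particular, $s^*(n,\delta)\ge s(\mathcal A,\delta)$.
\end{proposition}
\begin{proof}
We may assume $s(\mathcal A,\delta)\ge2$. Let $\lambda$ be the minimum of $\lambda_{\max}(\sum_i\pi_i\bm a_i\bm a_i^\top)$ over probability vectors of support size less than $s(\mathcal A,\delta)$. By compactness, $\lambda>(1+\delta)^2$. Put $\rho=\max_i\|\bm a_i\|$ and
\[
\bm\mu_k=2y_k\bm e_n,\qquad\gamma_{k2}\bm\Sigma_k=\operatorname{diag}\Big(\frac\varepsilon{\rho^2}\bm I,\ \frac\varepsilon{1-\varepsilon}\Big).
\]
The core sets of class $k$ join $\bm\mu_k$ to the $2M$ points $(\pm\bm a_i/\rho,y_k)$ and to the point $\bm\mu_k+\frac\varepsilon{1-\varepsilon}y_k\bm e_n$. Spread mass $\varepsilon$ uniformly over the first $2M$ points and put mass $1-\varepsilon$ on the last. This distribution has mean $\bm\mu_k$ and lies in $\D_k$, and its first part has tail mean $y_k\bm e_n$. Hence $d^*\le2$ and $\Delta^*\ge2$.

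Now let $|J_k|<s(\mathcal A,\delta)$. Let $(F,\nu)$ be a tail pair for $J_k$ of some level $\varepsilon'$, with tail mean $\bm z$. By Richter's theorem we may take it finitely supported. For each atom $\bm x$, choose a nearest point $\bar{\bm x}$ on a selected segment. Then $\int\|\bm x-\bar{\bm x}\|\,d\nu\le1/\theta$. If the segment is one of the first $2M$, write $\bar{\bm x}=\bm\mu_k+u(\bm x)(\pm\bm a_i/\rho,-y_k)$ and assign $\bm x$ to $i$. Otherwise put $u(\bm x)=0$. In both cases $0\le u(\bm x)\le1$ and $y_k\bar x_n\ge2-u(\bm x)$.

Let $\pi_i$ be the integral of $u^2/\varepsilon'$ against $\nu$ over the atoms assigned to $i$. For a unit vector $\bm v\in\R^{n'}$ we have $|\bm v^\top\bar{\bm x}'|\le1$, so $(\bm v^\top\bar{\bm x}')^2\le(\bm v^\top\bm x')^2+2\|\bm x-\bar{\bm x}\|$. Integration gives
\[
\frac{\varepsilon'}{\rho^2}\sum_i\pi_i(\bm v^\top\bm a_i)^2\le\frac\varepsilon{\rho^2}+\frac2\theta.
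\]
The support size of $\bm\pi$ is at most $|J_k|$, so $\lambda\sum_i\pi_i\le(\varepsilon+2\rho^2/\theta)/\varepsilon'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:height}
y_kz_n\ge2-\frac1{\varepsilon'}\int u\,d\nu-\frac1{\varepsilon'\theta}\ge2-\sqrt{\frac{\varepsilon+2\rho^2/\theta}{\varepsilon'\lambda}}-\frac1{\varepsilon'\theta}.
\end{equation}
Choose $\theta$ so large that the right-hand side exceeds $2-1/(1+\delta)$ for $\varepsilon'=\varepsilon$ and exceeds $1$ for $\varepsilon'=\varepsilon/(1+\delta)^2$. Adding \eqref{eq:height} over the two classes gives $\Delta(J)<2/(1+\delta)$ and $d(J,\varepsilon/(1+\delta)^2)>2$.
\end{proof}

For $\varepsilon\le1/2$, these core sets lie in the ball of radius $3$, and $d^*\ge2-2/(\varepsilon\theta)$. So the lower bounds below hold with a bounded ratio of diameter to margin, where the classical SVM has dimension-free bounds. By \eqref{eq:height}, they also apply to Proposition \ref{prop:event} with $S=\{\bm x\mid y_kx_n\le1\}$.

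\subsection{Lower bounds}
Two explicit families give the lower bounds in parts (i) and (iii) of Theorem \ref{thm:main}. The one in part (iii) is trivial for $n=2$.

\begin{proposition}\label{prop:explicit}
For $n\ge2$, there is a normalized family with $s(\mathcal A,0)=n(n-1)/2$. For $n\ge3$, there is a normalized family with $s(\mathcal A,\delta)\ge10^{-4}\min\{n^2,n/\delta^2\}$ for all $0<\delta\le1$.
\end{proposition}
\begin{proof}
Identify $\R^{n'}$ with the vectors in $\R^n$ whose entries sum to zero, and take $\bm a_{ij}=\sqrt{n'/2}\,(\bm e_i-\bm e_j)$ for $i<j$. The matrices $\bm a_{ij}\bm a_{ij}^\top$ have trace $n'$ and average to $\bm I$. They are linearly independent, as their off-diagonal entries show. A convex combination that is at most $\bm I$ equals $\bm I$, by comparing traces. Its weights are therefore uniform, which proves the first statement.

For the second, let $h$ be the power of two with $2h\le n'<4h$, so that $h\ge n/4$. Let $\bm H$ be a Hadamard matrix of order $h$, and put
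\[
\bm b_{ij}=\sqrt h\,(\bm e_i+H_{ij}\bm e_{h+j}),\qquad1\le i,j\le h.
\]
On $\R^{2h}$, the average of the $\bm b_{ij}\bm b_{ij}^\top$ has diagonal blocks $\bm I$ and off-diagonal block $\bm H/h$. Hence the vectors $\bm a_{ij}=(1+h^{-1/2})^{-1/2}\bm b_{ij}$ form a normalized family.

Let $\bm\pi$ attain $s=s(\mathcal A,\delta)$. Put $\bar\delta=\max\{\delta,h^{-1/2}\}\le1$ and $\lambda=1+8\bar\delta$. Then
\[
\bm X=\sum_{i,j}\pi_{ij}\bm b_{ij}\bm b_{ij}^\top\preceq(1+\bar\delta)^3\bm I\prec\lambda\bm I.
\]
The diagonal blocks of $\bm X$ are diagonal matrices, with entries $D_i=h\sum_j\pi_{ij}$ and $D'_j=h\sum_i\pi_{ij}$, and each block has trace $h$. The Schur complement in $\lambda\bm I-\bm X$ has a positive diagonal, so
\[
\lambda-D_i\ge\sum_j\frac{h^2\pi_{ij}^2}{\lambda-D'_j}.
\]
Let $s_j$ be the number of $i$ with $\pi_{ij}>0$. Summing over $i$ and using the Cauchy--Schwarz and H\"older inequalities, we obtain
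\[
h(\lambda-1)\ge\sum_{j:s_j>0}\frac{(D'_j)^2}{s_j(\lambda-D'_j)}\ge\frac{\big(\sum_j(D'_j)^{2/3}\big)^3}{\sum_js_j\cdot\sum_j(\lambda-D'_j)}\ge\frac{h^3/\lambda}{s\,h(\lambda-1)},
\]
where the last step uses $D'_j<\lambda$. Thus
\[
s\ge\frac h{\lambda(\lambda-1)^2}\ge\frac{\min\{h^2,h/\delta^2\}}{576}\ge10^{-4}\min\{n^2,n/\delta^2\}.\qedhere
\]
\end{proof}

The sharp constant comes from Gaussian vectors. The idea is that the spectrum of a random matrix concentrates at speed $n^2$, as in \cite{gz}, whereas there are only $e^{O(n)}$ essentially different weight vectors. Lower bounds of Alon--Boppana type for sparsifiers of graphs are given in \cite{bss,st}.

\begin{proposition}\label{prop:gauss}
Let $\delta>0$ and $0<c<1$. For all sufficiently large $n$, there is a normalized family with $s(\mathcal A,\delta)>cn'/\delta^2$.
\end{proposition}
\begin{proof}
Put $s=\lfloor cn'/\delta^2\rfloor$ and $\lambda_+=(1+\delta/\sqrt c)^2$. Choose $\eta\in(0,1)$ and then an integer $D\ge c/\delta^2$ such that
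\[
(1-\eta)^4\lambda_+>(1+\eta)(1+\delta)^2,\qquad(1+D^{-1/2})^2<1+\eta.
\]
Let $M=Dn'$. Let $\bm G$ be an $n'\times M$ matrix of independent standard normal entries, with columns $\bm g_i$, and put $\bm X(\bm\pi)=\sum_i\pi_i\bm g_i\bm g_i^\top$. Constants below depend only on $c$ and $\delta$.

The operator norm of $\bm G$ exceeds $\sqrt M+\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. Together with the chi-square tail bound, this shows that with probability tending to one,
\begin{equation}\label{eq:good}
M^{-1}\bm G\bm G^\top\preceq(1+\eta)\bm I,\qquad\|\bm g_i\|^2\ge n'/2\quad\text{for all }i.
\end{equation}

\emph{Equal weights.} By the Marchenko--Pastur theorem \cite{mp}, the empirical spectral distribution of $s^{-1}\sum_{i\le s}\bm g_i\bm g_i^\top$ converges in probability to a law whose support has right endpoint $\lambda_+$. So there is $c_0\in(0,1)$ such that, with probability tending to one, at least $r=\lceil c_0n'\rceil$ eigenvalues exceed $(1-\eta)\lambda_+$. Let $K(\bm X)$ be the average of the $r$ largest eigenvalues of $\bm X$. For large $n$,
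\begin{equation}\label{eq:EK}
E[K(\bm X(\bm\pi))]\ge(1-\eta)^2\lambda_+
\end{equation}
whenever $\bm\pi$ is uniform on $s$ indices.

\emph{Fixed unequal weights.} Inequality \eqref{eq:EK} extends to every probability vector supported within a set of $s$ indices. Indeed, permuting the weights within this set leaves the law of $\bm X(\bm\pi)$ unchanged, the permuted vectors average to the uniform one, and $K$ is convex.

By the Ky Fan principle,
\[
K(\bm X(\bm\pi))^{1/2}=r^{-1/2}\max_{\bm\Pi}\|\bm\Pi\bm G\operatorname{diag}(\bm\pi)^{1/2}\|_F,
\]
where $\bm\Pi$ ranges over orthogonal projectors of rank $r$. This function of $\bm G$ has Lipschitz constant $L=(\max_i\pi_i/r)^{1/2}$ in the Frobenius norm. An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$, and it falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$ \cite{blm}. If
\begin{equation}\label{eq:flat}
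\max_i\pi_i\le\frac{2\lambda_+}{(1-\eta)n'},
\end{equation}
then $L=O(1/n)$. By \eqref{eq:EK}, the mean of our function is then at least $(1-\eta)\sqrt{\lambda_+}-O(1/n)$. Hence there is $c_1>0$ such that, for large $n$, the inequality
\begin{equation}\label{eq:K}
K(\bm X(\bm\pi))\ge(1-\eta)^3\lambda_+
\end{equation}
fails with probability at most $e^{-c_1n^2}$.

\emph{All weights at once.} There are at most $2^{M+s/\eta}=e^{O(n)}$ nonzero vectors $\bm z\in\mathbb Z^M_+$ with $\|\bm z\|_1\le s/\eta$. By a union bound, for large $n$ we can fix $\bm G$ so that \eqref{eq:good} holds, and \eqref{eq:K} holds for all the vectors $\bm z/\|\bm z\|_1$ that have support size at most $s$ and satisfy \eqref{eq:flat}.

Let $\bm\pi$ be any probability vector of support size at most $s$. If some $\pi_i>2\lambda_+/n'$, then $\lambda_{\max}(\bm X(\bm\pi))>\lambda_+$ by \eqref{eq:good}. Otherwise put $z_i=\lfloor s\pi_i/\eta\rfloor$. Then $1-\eta\le\eta\|\bm z\|_1/s\le1$, so $\bm\pi'=\bm z/\|\bm z\|_1$ satisfies $\bm\pi\ge(1-\eta)\bm\pi'$ and hence \eqref{eq:flat}. Thus \eqref{eq:K} holds for $\bm\pi'$. In both cases,
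\[
\lambda_{\max}(\bm X(\bm\pi))\ge(1-\eta)^4\lambda_+>(1+\eta)(1+\delta)^2.
\]
The vectors $\bm a_i=\bm g_i/\sqrt{1+\eta}$ form the required family.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{The chance-constrained model}\label{sec:cc}
By Proposition \ref{prop:event}, a few core sets nearly attain the worst-case probability for any given hyperplane. In model \eqref{eq:cc}, however, different hyperplanes may need different core sets, and no small selection excludes all of them.

\begin{proposition}\label{prop:exp}
Let $0<\varepsilon<1/2$, $C>0$ and $n\ge2$. There is an instance for which the optimal value of \eqref{eq:cc} is at least $2C$ with all core sets, and at most $802$ for every selection with $|J_1|+|J_2|<\frac12e^{n'/72}$.
\end{proposition}
\begin{proof}
Put $a=3\varepsilon/2$, $\theta=3000/\varepsilon$, $\bm\mu_k=y_k\bm e_n$, $\bm\Sigma_k=\bm I$ and $\gamma_{k1}=\theta^{-2}$. The core sets of class $k$ join $\bm\mu_k$ to the \emph{tips} $\pm\sqrt{n'}\bm e_i$, $i\le n'$, and to the points
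\[
\bm p_{k\bm\sigma}=(1-a)^{-1}\big(-a\bm\sigma/\sqrt{n'},\ y_k\big),\qquad\bm\sigma\in\{\pm1\}^{n'}.
\]
Let $\gamma_{k2}$ be the largest squared length of these segments.

Suppose that a feasible point of the full model has $\xi_1+\xi_2\le2$. Put $b'=b+(\xi_1-\xi_2)/2$. For both classes, the event $y_k(\bm w^\top\bm x+b')\le0$ is contained in the event in \eqref{eq:cc}. Choose $k$ with $y_kb'\le0$, and choose $\bm\sigma$ with $y_k\sigma_iw_i\le0$ for all $i\le n'$. Spread mass $a$ uniformly over the tips $\sigma_i\sqrt{n'}\bm e_i$ and put mass $1-a$ on $\bm p_{k\bm\sigma}$. This distribution has mean $\bm\mu_k$, lies in $\D_k$, and gives the event probability at least $a>\varepsilon$. The contradiction proves the first statement.

Now take a selection of the stated size. For a fixed sign vector $\bm\sigma'$ and a uniformly random $\bm\sigma$, Hoeffding's inequality gives $\mathbb P\{|\bm\sigma^\top\bm\sigma'|>n'/6\}\le2e^{-n'/72}$. So some $\bm\sigma$ satisfies $|\bm\sigma^\top\bm\sigma'|\le n'/6$ for all selected points $\bm p_{k\bm\sigma'}$. Define
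\[
u(\bm x)=\frac{\bm\sigma^\top\bm x'}{\sqrt{n'}},\quad f(\bm x)=x_n+\frac{u(\bm x)}{20},\quad\ell_k(\bm x)=\frac{1-y_ku(\bm x)}2-\Big(\frac12-\frac{7a}{12}\Big)y_kx_n.
\]
At $\bm\mu_k$, the pair $(y_kf,\ell_k)$ equals $(1,7\varepsilon/8)$. At a tip it equals $(1/20,0)$ or $(-1/20,1)$. At a selected point $\bm p_{k\bm\sigma'}$ we have $|u|\le a/(6(1-a))$, so $y_kf\ge1$ and $\ell_k\ge0$. Consequently $\ell_k\ge0$ on all selected segments of class $k$, and $\ell_k>19/21>0.9$ at those of their points where $y_kf<1/20$.

Let $r(\bm x)$ be the distance from $\bm x$ to these segments. The functions $f$ and $\ell_k$ have Lipschitz constants at most $2$ and $1$. Comparing $\bm x$ with a nearest point shows that the indicator of $\{y_kf(\bm x)\le1/40\}$ is at most
\[
\frac{\ell_k(\bm x)+r(\bm x)}{0.9}+80\,r(\bm x).
\]
For $F\in\D_k(J_k)$ we have $E_F[r]\le1/\theta$ and $E_F[\ell_k]\le7\varepsilon/8+1/\theta$. Hence
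\[
\mathbb P_F\{40y_kf(\bm x)\le1\}\le\frac{35\varepsilon}{36}+\frac{83}\theta\le\varepsilon.
\]
The linear function $40f$, with $b=\xi_1=\xi_2=0$, is therefore feasible. Its objective value is $800(1+1/400)=802$.
\end{proof}

Since $C$ is arbitrary, selections of subexponential size approximate the value of \eqref{eq:cc} within no constant factor. In view of Proposition \ref{prop:exact}, the distinction between \eqref{eq:cc} and \eqref{eq:sdp} made in Section \ref{sec:model} is thus necessary.

\section{Conclusion}\label{sec:con}
We determined how many core sets support the solution of the GDRC SVM program. In the worst case, exact reduction needs $n^2/2+O(n)$ core sets per class, and reduction with accuracy $\delta$ needs about $n/\delta^2$ in high dimension, with sharp leading constants. The dependence on the dimension comes from the second-moment constraint and persists when the ratio of diameter to margin is bounded. The lower bounds apply to every method that solves the SDP on a subfamily of the core sets.

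Two questions remain. We do not know whether the term $3n/\delta$ in Theorem \ref{thm:sparse} can be removed. Also, our selection procedure starts from worst-case distributions of the full SDP, and it would be useful to reach a selection of the same size by solving only small SDPs.

\end{document}
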